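# A short proof of regularized posterior consistency in nonparametric instrumental regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Florens and Simoni (2012), which describes the frequentist behavior of the regularized posterior distribution of an instrumental regression. As in that theorem, the conditional expectation operator is known, the errors are homoskedastic, the true function differs from the prior mean by an element of the prior's reproducing kernel Hilbert space, and an injectivity condition holds. The mean, the contraction and the covariance of the posterior are all controlled by one operator bound, which follows from the triangle and Hölder inequalities. Consistency holds for every vanishing regularization parameter, including zero. We recover and sharpen the original rates under the original source and trace conditions, for source exponents at most 2 and under a fourth moment condition that the original proof uses without stating it. Examples show that the theorem is false if either of these last two restrictions is dropped.

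*JEL classification:* C11, C14, C30

*Keywords:* Instrumental regression; Posterior consistency; Tikhonov regularization; Interpolation inequality

## 1. Introduction

When a regressor $Z$ is endogenous, the structural function $\varphi$ in $Y=\varphi(Z)+U$ is not a conditional mean. An instrument $W$ with $\mathbb E(U|W)=0$ characterizes it instead through
$$\mathbb E(Y|W)=\mathbb E(\varphi(Z)|W).\tag{1}$$
Solving (1) is an ill-posed problem. Frequentist solutions include Newey and Powell (2003), Hall and Horowitz (2005) and Darolles et al. (2011). Florens and Simoni (2012), hereafter FS, put a Gaussian prior on $\varphi$ and apply a Tikhonov scheme to the posterior. Their Theorem 2 gives consistency and rates for the posterior mean, the posterior distribution and the posterior covariance operator.

The proof in FS splits each of the bias, the noise and the covariance in two, and compares sample resolvents with population resolvents. It also calls on a bias bound from Carrasco et al. (2007), a central limit theorem, and a separate theorem on the error variance.

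We replace this by a single estimate. Let $B$ be the population operator of the problem, $B_n$ its sample version, and $R_n=a_n(a_nI+B_n)^{-1}$, where $a_n>0$ is the total amount of regularization. Then, in every sample,
$$\|R_nB^\theta\|\le(a_n+\|B_n-B\|)^\theta,\qquad 0<\theta\le1.\tag{2}$$
The case $\theta=1$ is the triangle inequality, and Hölder's inequality gives the other cases. Each smoothness hypothesis of the theorem says that some object factors through a power of $B$, so each rate follows by substitution in (2). No population resolvent, exceptional event, exponential inequality or operator monotonicity theorem is needed.

The closest earlier arguments concern regularization with an inexact operator. Bounds of the form (2) are familiar there; see Plato and Vainikko (1990), Bauer et al. (2007) and Johannes et al. (2011). They are usually derived from perturbation inequalities for fractional powers, and (2) also follows from the Heinz–Kato inequality. The interpolation inequality that we use instead is classical (Engl et al., 2000). For the posterior mean, the kernel regression analyses of Smale and Zhou (2007) and Blanchard and Mücke (2018) apply when the kernel is bounded, and they use concentration inequalities. Mourtada and Rosasco (2022) avoid concentration through exchangeability and operator convexity, but they bound the prediction error, again for bounded kernels. From Lin et al. (2015) and Agapiou and Mathé (2014) we borrow the observation that the posterior spread dominates the variance of the posterior mean. Our contribution is the reduction of all three parts of the FS theorem to (2).

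Section 2 sets up the model. Section 3 states the theorem and compares it with the original. Section 4 shows why the rates require a moment condition and a bound on the source exponent, and Section 5 concludes. The Appendix contains the proofs; that of the theorem is complete in A.1–A.3.

## 2. The model

The vector $(Y,Z,W)\in\mathbb R\times\mathbb R^p\times\mathbb R^q$ has a distribution $F$ with a Lebesgue density. The space $H=L^2_F(Z)$ is therefore separable and infinite dimensional. The operator $K:H\to L^2_F(W)$, $Kh=\mathbb E(h(Z)|W)$, satisfies $\|K\|\le1$.

As in Section 3 of FS, the density $f_{z,w}$ of $(Z,W)$ is known. Moreover, $k_w=f_{z,w}(\cdot,w)/(f_z(\cdot)f_w(w))$ belongs to $H$ for almost every $w$, which FS need in order to define the adjoint of the sample operator. Thus $(Kh)(w)=\langle k_w,h\rangle$.

**Assumption 1.** The observations $(y_i,z_i,w_i)$ are i.i.d., and $y_i=(K\varphi_*)(w_i)+\varepsilon_i$ for some $\varphi_*\in H$.

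**Assumption 2.** Given $\mathbf w=(w_i)_{i\ge1}$, the $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma_*^2)$.

Stacking the first $n$ equations and dividing by $\sqrt n$ gives
$$y_{(n)}=K_{(n)}\varphi_*+\varepsilon_{(n)},\qquad K_{(n)}h=n^{-1/2}\big(\langle k_{w_i},h\rangle\big)_{i\le n}.$$
We write $P_*$ and $\mathbb E_*$ for probability and expectation given $\mathbf w$. The symbol $\mathcal O_p$ refers to the joint law of all the random quantities, including $\mathbf w$.

## 3. Bayesian analysis

**Assumption 3.** The prior density of $\sigma^2$ is proportional to $(\sigma^2)^{-\xi_0/2-1}\exp(-s_0^2/(2\sigma^2))$, with $\xi_0,s_0^2>0$. Given $\sigma^2$, the prior of $\varphi$ is Gaussian with mean $\varphi_0\in H$ and covariance $\sigma^2\Omega_0$, where $\Omega_0$ is trace-class.

**Assumption 4.** $\varphi_*-\varphi_0=\Omega_0^{1/2}\delta_*$ for some $\delta_*\in H$.

**Assumption 5.** $T=K\Omega_0^{1/2}$ is injective.

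These are the five assumptions of FS. Put
$$T_{(n)}=K_{(n)}\Omega_0^{1/2},\qquad B=T^*T,\qquad B_n=T_{(n)}^*T_{(n)},\qquad g_w=\Omega_0^{1/2}k_w,$$
and let $\Phi_\beta$ be the range of $B^{\beta/2}$. The following condition is used only for rates.

**Assumption 6.** $\mathbb E\|g_W\|^4<\infty$.

**Remark 1.** The proof in FS uses $\mathbb E\|B_n-B\|^2=\mathcal O(n^{-1})$. This property is equivalent to Assumption 6: one direction is Lemma 2(a) below, and the other follows from $\|B_n\|\ge\|g_{w_1}\|^2/n$. So Assumption 6 adds nothing to what the original proof requires.

### 3.1. Regularized posterior distribution

Let $\alpha_n\ge0$, $a_n=\alpha_n+1/n$ and $u=y_{(n)}-K_{(n)}\varphi_0$. The regularized posterior $\mu_\alpha^{\sigma,y}$ is the Gaussian measure with mean $\hat\varphi_\alpha$ and covariance $\sigma^2\Omega_{y,\alpha}$, where
$$A_\alpha=\Omega_0^{1/2}T_{(n)}^*\big(a_nI_n+T_{(n)}T_{(n)}^*\big)^{-1},\qquad \hat\varphi_\alpha=\varphi_0+A_\alpha u,\qquad \Omega_{y,\alpha}=\Omega_0-A_\alpha K_{(n)}\Omega_0 .$$
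The choice $\alpha_n=0$ gives the exact posterior. By conjugacy, the posterior $\nu_n^y$ of $\sigma^2$ is inverse gamma, with mean
$$\frac{s_0^2+u'\big(n^{-1}I_n+T_{(n)}T_{(n)}^*\big)^{-1}u}{\xi_0+n-2},\qquad n\ge2.\tag{3}$$

### 3.2. Asymptotic analysis

Assumptions 1–5 are maintained from now on. Define
$$R_n=a_n(a_nI+B_n)^{-1},\qquad \Delta_n=\|B_n-B\|,\qquad \rho_n=a_n+\Delta_n .$$

**Lemma 1.** *For every sample and every $0<\theta\le1$,*
$$\|R_nB^\theta\|\le\rho_n^\theta\qquad\text{and}\qquad\|B^{\theta/2}R_nB^{\theta/2}\|\le\rho_n^\theta .$$

Let $\lambda_{jn}^2$ be the nonzero eigenvalues of $B_n$, with orthonormal eigenfunctions $\varphi_{jn}$. For $\kappa>0$ put
$$M_n=\sum_j\lambda_{jn}^{-2\kappa}\langle\Omega_0\varphi_{jn},\varphi_{jn}\rangle .$$
Part (ii) of the FS theorem assumes that $M_n$ has a finite limit. We need only the weaker *trace condition*
$$\Pr\big(\liminf_n M_n<\infty\big)>0.\tag{4}$$
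The next lemma turns (4) into a source condition on $\Omega_0^{1/2}$.

**Lemma 2.** *(a) $\Delta_n\to0$ almost surely, and $\mathbb E\Delta_n^2\le\mathbb E\|g_W\|^4/n$.*

*(b) If (4) holds, then $\kappa<1$ and $\Omega_0^{1/2}=B^{\kappa/2}X$ for a nonrandom Hilbert–Schmidt operator $X$.*

**Theorem 1.** *Let Assumptions 1–5 hold and let $0\le\alpha_n\to0$. Let $\sigma^2$ be either fixed or drawn from $\nu_n^y$. Then, for almost every $\mathbf w$ and every $\phi\in H$,*
$$\|\hat\varphi_\alpha-\varphi_*\|\to0,\qquad \mu_\alpha^{\sigma,y}\{\|\varphi-\varphi_*\|\ge\epsilon_n\}\to0,\qquad\|\sigma^2\Omega_{y,\alpha}\phi\|\to0$$
*in $P_*$-probability, where $\epsilon_n\to0$ sufficiently slowly.*

*Suppose also that Assumption 6 holds and that $0<\beta\le2$, and put $r_n=\alpha_n+n^{-1/2}$.*

*(i) If $\delta_*\in\Phi_\beta$, then*
$$\|\hat\varphi_\alpha-\varphi_*\|^2=\mathcal O_p\Big(r_n^\beta+\frac1{1+n\alpha_n}\Big).$$

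*(ii) If $\delta_*\in\Phi_\beta$ and (4) holds, then for any $\epsilon_n>0$,*
$$\mu_\alpha^{\sigma,y}\{\|\varphi-\varphi_*\|\ge\epsilon_n\}=\epsilon_n^{-2}\,\mathcal O_p\big(r_n^\beta+r_n^\kappa\big).$$

*(iii) If $\Omega_0^{1/2}\phi\in\Phi_\beta$, then $\|\Omega_{y,\alpha}\phi\|^2=\mathcal O_p(r_n^\beta)$.*

FS also require $\alpha_n^2n\to\infty$. In that case $r_n=\mathcal O(\alpha_n)$, and eventually $(1+n\alpha_n)^{-1}\le(\alpha_n^2n)^{-1}$. Parts (i)–(iii) then give their three bounds:
$$\|\hat\varphi_\alpha-\varphi_*\|^2=\mathcal O_p\Big(\alpha_n^\beta+\frac{\alpha_n^\beta}{\alpha_n^2n}+\frac1{\alpha_n^2n}\Big),\tag{5}$$
$$\mu_\alpha^{\sigma,y}\{\|\varphi-\varphi_*\|\ge\epsilon_n\}=\frac1{\epsilon_n^2}\,\mathcal O_p\Big(\alpha_n^\beta+\frac{\alpha_n^\beta}{\alpha_n^2n}+\frac1{\alpha_n^2n}+\alpha_n^\kappa\Big),\tag{6}$$
$$\|\Omega_{y,\alpha}\phi\|^2=\mathcal O_p\Big(\alpha_n^\beta+\frac{\alpha_n^\beta}{\alpha_n^2n}\Big).\tag{7}$$
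FS state the restriction $\beta\le2$ in the paragraph after their theorem. A larger $\beta$ can always be replaced by 2, since then $\Phi_\beta\subset\Phi_2$.

**Remark 2.** FS print (7) with $\mathcal O$. Its left side depends on $\mathbf w$, and their argument bounds it in probability, as ours does. Under the same hypotheses, (5) and (6) also hold conditionally on almost every $\mathbf w$. So does (7), with $\mathcal O$, if $\alpha_n\ge n^{-\gamma}$ for some $\gamma<1/2$; see A.4. For other sequences $\alpha_n$ we claim (7) only in probability.

**Remark 3.** The best rate that (5) can give is $n^{-\beta/(\beta+2)}$. Part (i) improves on it. For $\beta\le1$, the choice $\alpha_n=n^{-1/2}$ gives $n^{-\beta/2}$. For $1\le\beta\le2$, the choice $\alpha_n=n^{-1/(\beta+1)}$ gives $n^{-\beta/(\beta+1)}$. We do not claim that these rates are optimal.

**Remark 4.** Since $\alpha_n=0$ is allowed, the exact posterior is consistent in probability under Assumptions 1–5. This agrees with the white noise results of Knapik et al. (2011). When Assumption 4 holds, it rules out the divergence of the posterior mean asserted in the proof of Lemma 2 of FS. The random sum in their lower bound is not shown to stay away from zero.

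## 4. The two restrictions on the rates

This section is not used in the proof of Theorem 1. It shows that (5) and (7) are false without Assumption 6, and false for $\beta>2$.

**Proposition 1.** *(a) There is a model satisfying Assumptions 1–5, and a function $\phi$ with $\delta_*=\Omega_0^{1/2}\phi\in\Phi_2$, with the following property. For every $n\ge2$ and $\alpha_n\ge0$, with probability at least $1-1/n$,*
$$\min\big\{\|\hat\varphi_\alpha-\varphi_*\|,\ \|\Omega_{y,\alpha}\phi\|\big\}\ge\lceil2\log_2n\rceil^{-4}.$$

*(b) Let Assumptions 1–6 hold, and let $\delta_*$ be an eigenfunction of $B$. Then $\delta_*$ lies in every $\Phi_\beta$ and equals $\Omega_0^{1/2}\phi$ for some $\phi$. If $\beta>2$ and $\alpha_n=n^{-1/(\beta+2)}$, both $\|\hat\varphi_\alpha-\varphi_*\|/\alpha_n$ and $\|\Omega_{y,\alpha}\phi\|/\alpha_n$ converge in probability to a positive constant.*

In case (a), with $\alpha_n=n^{-1/4}$, the bounds (5) and (7) would make the squared norms $\mathcal O_p(n^{-1/2})$. In case (b) they would make them $\mathcal O_p(\alpha_n^\beta)$. Both conclusions contradict the proposition.

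## 5. Conclusions

With a known operator, the bias and the covariance of the regularized posterior are both expressed through $R_n$, and the covariance bounds the sampling variance. One estimate for $R_n$ therefore gives consistency under Assumptions 1–5. It also gives the rates of FS under their source and trace conditions, Assumption 6 and $\beta\le2$. Lemma 1 does not depend on how $B_n$ was produced, so it may also be useful when $K$ is estimated. We have not treated that case.

## Appendix. Proofs

We use the following notation and facts.

- $C\preceq D$ means that $D-C$ is nonnegative, and $(g\otimes g)h=\langle g,h\rangle g$.
- Since $\|K\|\le1$, we have $B\preceq\Omega_0$. Hence $B$ is trace-class, and it is injective by Assumption 5. It has an orthonormal eigenbasis $(e_j)_{j\ge1}$, with eigenvalues $b_j>0$ tending to 0.
- The strong law of large numbers holds for i.i.d. elements of a separable Hilbert space whose norm is integrable (Ledoux and Talagrand, 1991, Chapter 7).

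### A.1. Proof of Lemma 1

We have $0\preceq R_n\preceq I$ and $B_nR_n=a_n(I-R_n)$. Hence
$$\|BR_n\|\le\|B_nR_n\|+\|B-B_n\|\le\rho_n .$$
Hölder's inequality in the basis $(e_j)$ gives $\|B^\theta x\|\le\|Bx\|^\theta\|x\|^{1-\theta}$. Taking $x=R_nh$ yields $\|B^\theta R_n\|\le\rho_n^\theta$, and the first claim follows by taking adjoints.

The norm of the compact nonnegative operator $B^{\theta/2}R_nB^{\theta/2}$ is one of its eigenvalues. If $x$ is a corresponding eigenvector, then $B^{\theta/2}x\neq0$ is an eigenvector of $B^\theta R_n$ with the same eigenvalue. That eigenvalue is therefore at most $\rho_n^\theta$. ∎

### A.2. Proof of Lemma 2

(a) Since $(Th)(w)=\langle g_w,h\rangle$, the operator $B_n$ is the average of the i.i.d. operators $g_{w_i}\otimes g_{w_i}$, whose mean is $B$. Their Hilbert–Schmidt norm is $\|g_{w_i}\|^2$, which has mean $\operatorname{tr}B<\infty$. The two claims are the strong law and the formula for the variance of an average, in the Hilbert–Schmidt norm. That norm dominates the operator norm.

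(b) Fix $\mathbf w$ such that $\Delta_n\to0$ and $L=\liminf M_n<\infty$. For $\eta>0$, let $f_\eta(s)=\min(s/\eta,s^{-\kappa})$, with $f_\eta(0)=0$. Then $\operatorname{tr}(\Omega_0f_\eta(B_n))\le M_n$. Since $f_\eta$ is continuous, uniform approximation by polynomials shows that $f_\eta(B_n)\to f_\eta(B)$ in norm. Hence $\operatorname{tr}(\Omega_0f_\eta(B))\le L$. Letting $\eta\downarrow0$, monotone convergence gives
$$\sum_jb_j^{-\kappa}\|\Omega_0^{1/2}e_j\|^2\le L .$$
Thus $Xh=\sum_jb_j^{-\kappa/2}\langle h,\Omega_0^{1/2}e_j\rangle e_j$ defines a Hilbert–Schmidt operator, and $B^{\kappa/2}X=\Omega_0^{1/2}$. Finally, $\|\Omega_0^{1/2}e_j\|^2\ge b_j$, so $\sum_jb_j^{1-\kappa}<\infty$. This forces $\kappa<1$. ∎

### A.3. Proof of Theorem 1

*Reduction to $R_n$.* We have $A_\alpha=\Omega_0^{1/2}(a_nI+B_n)^{-1}T_{(n)}^*$ and $u=T_{(n)}\delta_*+\varepsilon_{(n)}$. Therefore
$$\hat\varphi_\alpha-\varphi_*=-\Omega_0^{1/2}R_n\delta_*+A_\alpha\varepsilon_{(n)},\qquad\Omega_{y,\alpha}=\Omega_0^{1/2}R_n\Omega_0^{1/2},\tag{8}$$
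and
$$a_nA_\alpha A_\alpha^*=\Omega_0^{1/2}R_n(I-R_n)\Omega_0^{1/2}\preceq\Omega_{y,\alpha}.$$
Put $t_n=\operatorname{tr}\Omega_{y,\alpha}$, so that $t_n\le\operatorname{tr}\Omega_0$. The vector $\varepsilon_{(n)}$ is centered with covariance $\sigma_*^2I_n/n$, and $na_n=1+n\alpha_n$. Hence
$$\mathbb E_*\|\hat\varphi_\alpha-\varphi_*\|^2\le\|\Omega_0\|\,\|R_n\delta_*\|^2+\frac{\sigma_*^2\,t_n}{1+n\alpha_n}.\tag{9}$$
By Markov's inequality,
$$\mu_\alpha^{\sigma,y}\{\|\varphi-\varphi_*\|\ge\epsilon_n\}\le\epsilon_n^{-2}\big(\|\hat\varphi_\alpha-\varphi_*\|^2+\sigma^2t_n\big).\tag{10}$$

If $\sigma^2$ is drawn from $\nu_n^y$, its mean (3) is at most $(s_0^2+n\|u\|^2)/(\xi_0+n-2)$. Also $\mathbb E_*\|u\|^2=\langle B_n\delta_*,\delta_*\rangle+\sigma_*^2$ is bounded in $n$ whenever $\Delta_n\to0$. So $\sigma^2$ is bounded in probability given almost every $\mathbf w$, and hence also unconditionally.

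*Consistency.* Fix $\mathbf w$ with $\Delta_n\to0$. By Lemma 1, $R_nh\to0$ for $h$ in the range of $B$. This range is dense and $\|R_n\|\le1$, so $R_nh\to0$ for all $h\in H$. Dominated convergence then gives
$$t_n=\sum_j\langle R_n\Omega_0^{1/2}e_j,\Omega_0^{1/2}e_j\rangle\to0 .$$
The three limits follow from (9), (10) and (8), respectively.

*Rates.* Under Assumption 6, Lemma 2(a) gives $\rho_n=\mathcal O_p(r_n)$. If $h=B^{\beta/2}v$, Lemma 1 with $\theta=\beta/2$ gives
$$\|R_nh\|^2\le\rho_n^\beta\|v\|^2.\tag{11}$$
Taking $h=\delta_*$ in (11) and using (9) proves (i). Taking $h=\Omega_0^{1/2}\phi$ and using (8) proves (iii). Under (4), Lemma 2(b) and Lemma 1 with $\theta=\kappa$ give
$$t_n=\operatorname{tr}\big(X^*B^{\kappa/2}R_nB^{\kappa/2}X\big)\le\rho_n^\kappa\|X\|_{HS}^2 .\tag{12}$$
Substituting (11) and (12) in (9) and (10) proves (ii). ∎

### A.4. Proof of Remark 2

Let $\gamma<1/2$. Under Assumption 6, the partial sums of $\sum_i i^{\gamma-1}(g_{w_i}\otimes g_{w_i}-B)$ form an $L^2$-bounded martingale in the Hilbert–Schmidt space, so they converge almost surely. Kronecker's lemma gives $\Delta_n=o(n^{-\gamma})$ almost surely. With (8) and (11), this proves the claim about (7).

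For $b>0$ we have $n^{-b/(b+2)}\le\alpha_n^b+(\alpha_n^2n)^{-1}$, as is seen by comparing $\alpha_n$ with $n^{-1/(b+2)}$. Taking $\gamma=1/(b+2)$ therefore gives $\rho_n^b=\mathcal O(\alpha_n^b+(\alpha_n^2n)^{-1})$ almost surely. Apply this with $b=\beta$ and $b=\kappa$ in (9)–(12), which hold for each $\mathbf w$. ∎

### A.5. Proof of Proposition 1

(a) Let $c_0=1$ and $\tau_0=1$. For $l\ge1$, let $c_l(t)=\sqrt2\cos(\pi lt)$ and $\tau_l=2^{-l-2}$. The function $\psi(z,w)=\sum_{l\ge0}\tau_lc_l(z)c_l(w)$ takes values in $[1/2,3/2]$. It is a density on the unit square with uniform marginals. Draw $J$ with $\Pr(J=j)=2^{-j}$, $j\ge1$, and independently draw $(Z-J,W-J)$ from $\psi$.

Each $k_w$ is bounded. The functions $e_{jl}=2^{j/2}c_l(\cdot-j)\mathbf 1_{[j,j+1)}$ form an orthonormal basis of both $H$ and $L^2_F(W)$, and $Ke_{jl}=\tau_le_{jl}$. Set
$$\Omega_0e_{jl}=j^{-2}2^{-l}e_{jl},\qquad\phi=\sum_jj^{-2}e_{j0},\qquad\varphi_0=0,\qquad\varphi_*=\Omega_0\phi,$$
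and generate $Y$ with an independent Gaussian error. Assumptions 1–5 hold, and
$$\delta_*=\Omega_0^{1/2}\phi=B\sum_jj^{-1}e_{j0}\in\Phi_2 .$$

Take $j=\lceil2\log_2n\rceil$. With probability at least $1-n2^{-j}\ge1-1/n$, none of $w_1,\dots,w_n$ lies in $[j,j+1)$. On that event $K_{(n)}\Omega_0e_{j0}=0$, so $A_\alpha^*e_{j0}=0$. Consequently
$$\langle\varphi_*-\hat\varphi_\alpha,e_{j0}\rangle=\langle\Omega_{y,\alpha}\phi,e_{j0}\rangle=j^{-4}.$$

(b) Let $B\delta_*=b\delta_*$, with $b>0$. Then $\delta_*\in\Phi_\beta$ for all $\beta$, and $\delta_*=\Omega_0^{1/2}\phi$ with $\phi=K^*T\delta_*/b$. Moreover,
$$b\,a_n^{-1}R_n\delta_*=\delta_*-R_n\delta_*+a_n^{-1}R_n(B-B_n)\delta_*\to\delta_*$$
in probability, because $R_n\delta_*\to0$ and $\Delta_n/a_n\to0$ in probability. The noise term in (8) has second moment $\mathcal O(1/(n\alpha_n))=o(\alpha_n^2)$, and $a_n/\alpha_n\to1$. By (8), both ratios converge to $\|\Omega_0^{1/2}\delta_*\|/b$, which is positive by Assumption 5. ∎

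## References

Agapiou, S., Mathé, P., 2014. Preconditioning the prior to overcome saturation in Bayesian inverse problems. arXiv:1409.6496.

Bauer, F., Pereverzev, S., Rosasco, L., 2007. On regularization algorithms in learning theory. Journal of Complexity 23, 52–72.

Blanchard, G., Mücke, N., 2018. Optimal rates for regularization of statistical inverse learning problems. Foundations of Computational Mathematics 18, 971–1013.

Carrasco, M., Florens, J.P., Renault, E., 2007. Linear inverse problems in structural econometrics: estimation based on spectral decomposition and regularization. In: Handbook of Econometrics, vol. 6B. Elsevier, pp. 5633–5751.

Darolles, S., Fan, Y., Florens, J.P., Renault, E., 2011. Nonparametric instrumental regression. Econometrica 79, 1541–1565.

Engl, H.W., Hanke, M., Neubauer, A., 2000. Regularization of Inverse Problems. Kluwer, Dordrecht.

Florens, J.P., Simoni, A., 2012. Nonparametric estimation of an instrumental regression: a quasi-Bayesian approach based on regularized posterior. Journal of Econometrics 170, 458–475.

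Hall, P., Horowitz, J., 2005. Nonparametric methods for inference in the presence of instrumental variables. Annals of Statistics 33, 2904–2929.

Johannes, J., Van Bellegem, S., Vanhems, A., 2011. Convergence rates for ill-posed inverse problems with an unknown operator. Econometric Theory 27, 522–545.

Knapik, B.T., van der Vaart, A.W., van Zanten, J.H., 2011. Bayesian inverse problems with Gaussian priors. Annals of Statistics 39, 2626–2657.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer, Berlin.

Lin, K., Lu, S., Mathé, P., 2015. Oracle-type posterior contraction rates in Bayesian inverse problems. Inverse Problems and Imaging 9, 895–915.

Mourtada, J., Rosasco, L., 2022. An elementary analysis of ridge regression with random design. arXiv:2203.08564.

Newey, W.K., Powell, J.L., 2003. Instrumental variable estimation of nonparametric models. Econometrica 71, 1565–1578.

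Plato, R., Vainikko, G., 1990. On the regularization of projection methods for solving ill-posed problems. Numerische Mathematik 57, 63–79.

Smale, S., Zhou, D.X., 2007. Learning theory estimates via integral operators and their approximations. Constructive Approximation 26, 153–172.
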